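# Concentration of Adaptive Conformal Inference: A Counterexample and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the large deviation theorem of Gibbs and Candès for the miscoverage frequency of adaptive conformal inference in a hidden Markov model. The theorem cannot be proved as stated, because it is false: a two-state model violates it, and no change of its numerical constants helps. We prove that it becomes true, under the same hypotheses and with larger numerical constants, when the maximal bias $B$ is replaced by $1$. No quantity that vanishes with $B$ can be used instead. The proof compares the algorithm with two queues and imports no concentration theorem. The identity on which it rests also proves their marginal coverage theorem in a few lines, at full strength and with better constants.

## 1 Introduction

A prediction set that is used day after day should cover its target at the advertised rate over moderate stretches of time, and not only in the limit. Adaptive conformal inference (ACI), introduced by Gibbs and Candès [4], attains the correct limiting rate on every data sequence. That guarantee says nothing about windows shorter than the reciprocal of the step size. For such windows, the main probabilistic result of [4], Theorem 4.1, asserts a Bernstein-type inequality in a hidden Markov model.

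Our aim was a simpler proof of that theorem. **We do not prove it as stated, since the statement is false.** We prove the following instead.

- Theorem 1 gives a counterexample for every target level.
- Theorem 2 gives a corrected inequality, with the same hypotheses and the same variance term up to a numerical factor.
- Proposition 1 shows that the typical size of the deviation predicted in [4] is nevertheless a valid bound.
- Theorem 3 strengthens the other theorem of [4], Theorem 4.2, with a shorter proof.

None of our proofs uses a lemma from [4].

### 1.1 Adaptive conformal inference

Fix a target $\alpha\in(0,1)$ and a step size $\gamma>0$. At time $t$ we have a conformity score $S_t$ and a non-decreasing quantile function $\hat Q_t$, equal to $-\infty$ below $0$ and to $+\infty$ above $1$. ACI outputs the set $\{y:S_t(X_t,y)\le \hat Q_t(1-\alpha_t)\}$. It records $\mathrm{err}_t=1$ if this set misses $Y_t$ and $\mathrm{err}_t=0$ otherwise, and then updates

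$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t).\tag{1}$$

## 2 Comparing ACI with a non-adaptive method

Summing (1) gives

$$\sum_{t=1}^T(\mathrm{err}_t-\alpha)=\frac{\alpha_1-\alpha_{T+1}}{\gamma}.\tag{2}$$

So an excess of errors is the same thing as a long fall of $\alpha_t$.

Imagine running, alongside ACI, a method whose level is frozen at a value $p$ where it errs slightly too often. Above $p$, ACI errs whenever the frozen method does. It is therefore pushed down, and is unlikely to start the window far above $p$. Below $p$, ACI errs only when the frozen method does, so it can fall only slowly. Each of these statements bounds ACI by the maximum of a walk with negative drift, that is, by the waiting time in a stable queue.

A single frozen level may be much more biased than ACI in some states of the environment. We therefore let the error probability of the comparison method depend on the state, while keeping it between the error probabilities of two nearby levels.

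## 3 Related Work

The closest work is [4]. Its proof of Theorem 4.1 combines a negative correlation argument with the Bernstein inequality for Markov chains of Jiang, Sun and Fan [8]. Spencer, Nicholls and Caprio [12] adapt that theorem and its proof to quantum models. El Halabi and Brandt [2] extend Theorem 4.2 to delayed feedback. We know of no earlier counterexample to Theorem 4.1 or correction of it.

Our tools are classical. The representation of a waiting time as a maximum is due to Lindley [10] and Loynes [11], and exponential bounds for it go back to Kingman [9]. Equating the moments of consecutive stationary iterates is standard in queueing theory [3, 7], and Zaffran et al. [13] computed stationary moments of ACI for exchangeable scores. The recursion for a mean and a standard deviation in Lemma A.2 follows the idea of Healy's proof of the expander Chernoff bound [6]. Proposition 1 uses a martingale decomposition of the kind introduced by Gordin [5].

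## 4 Coverage guarantees

### 4.1 Distribution-free results

The update (1) moves $\alpha_t$ by less than $\gamma$, upwards if $\alpha_t<0$ and downwards if $\alpha_t>1$. Hence it preserves $[-\gamma,1+\gamma]$. For $\alpha_1\in[0,1]$, (2) then gives

$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\frac{\max\{\alpha_1,1-\alpha_1\}+\gamma}{T\gamma}.$$

This is Proposition 4.1 of [4] with its standard proof (see also [1]). It is unaffected by our counterexample, and we claim no simplification of it.

### 4.2 Results in a hidden Markov model

#### 4.2.1 Setting

We use the model of [4]. The environment $\{A_t\}$ is a Markov chain with kernel $P$ on a standard Borel space $\mathcal A$. Given the environment, the data are independent, and the law of $(X_t,Y_t)$ depends only on $A_t$. The functions $S$ and $\hat Q$ do not change with time. Put

$$M(p|a):=\mathbb P\big(S(X_t,Y_t)>\hat Q(1-p)\mid A_t=a\big).$$

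This is non-decreasing in $p$, equals $0$ for $p<0$, and equals $1$ for $p>1$.

The Markov chain $(\alpha_t,A_t)$ on $[-\gamma,1+\gamma]\times\mathcal A$ is assumed stationary, and we extend it to $t\in\mathbb Z$. In [4] its stationary law is also assumed unique. Our upper bounds do not need this. Without changing the law of the process we write

$$\mathrm{err}_t=\mathbf 1\{U_t\le M(\alpha_t|A_t)\},$$

where $U_t$ is uniform on $(0,1)$ and independent of the environment and of the past.

Write $\|\cdot\|$ for the $L^2$ norm and $\operatorname{sd}$ for the standard deviation. Functions on $\mathcal A$ are integrated against the law of $A_t$. The absolute spectral gap is $1-\eta$, where $\eta:=\sup\{\|P\psi\|:\|\psi\|=1,\ \mathbb E\psi=0\}$. Finally, let

$$\beta(a):=\mathbb E[\mathrm{err}_t\mid A_t=a],\qquad B:=\sup_a|\beta(a)-\alpha|,\qquad \sigma_B:=\|\beta-\alpha\|.$$

Since $\alpha_t$ and $\alpha_{t+1}$ have the same first and second moments, (1) gives

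$$\mathbb E[\mathrm{err}_t]=\alpha,\qquad \mathbb E[\alpha_t(\mathrm{err}_t-\alpha)]=\frac{\gamma\alpha(1-\alpha)}2.\tag{3}$$

Every result below uses this identity.

#### 4.2.2 A counterexample

Theorem 4.1 of [4] asserts that if $\eta<1$, then

$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{T\epsilon^2}8\Big)+2\exp\Big(-\frac{T(1-\eta)\epsilon^2}{8(1+\eta)\sigma_B^2+20B\epsilon}\Big).\tag{4}$$

The difficulty is that $\beta(a)$ is an average over $\alpha_t$. A state can look unbiased even though some visits to it produce only errors and others produce none.

**Theorem 1.** *Fix $\alpha,\eta\in(0,1)$. For every large $T$ there are a step size and a two-state model satisfying the hypotheses of [4], with absolute spectral gap $1-\eta$, such that*

$$\mathbb P(\mathrm{err}_1=\dots=\mathrm{err}_T=1)\ge\frac{\alpha^3\eta^T}{10T^2}.$$

*Along this sequence of models, $\sigma_B\le B\to0$.*

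The proof is in Section A.1. To see that it contradicts (4), take $\epsilon=1-\alpha$ and $\eta>e^{-\epsilon^2/8}$, for instance $\alpha=0.1$ and $\eta=0.95$. The first term of (4) is exponentially smaller than $\eta^T$. The second decays faster than any exponential in $T$, because $B\to0$. Thus (4) fails for all large $T$.

Taking $\eta$ closer to $1$ defeats any other choice of numerical constants. It also defeats any replacement of the factor $B$ by a quantity that tends to zero with $B$.

The error in [4] is in the last step of the proof of its Lemma A.2. That proof works conditionally on $\alpha_1,A_1,\dots,A_t$ and applies Hoeffding's lemma to $\mathrm{err}_t-\beta(A_t)$. This variable is centered given $A_t$, but it need not be centered under the larger conditioning.

#### 4.2.3 A corrected large deviation bound

Theorem 1 shows that the coefficient of $\epsilon$ in the denominator of (4) cannot vanish with $B$. Apart from numerical constants, this is the only change needed.

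**Theorem 2.** *If $\eta<1$, then for all $T\ge1$ and $\epsilon>0$,*

$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\ge\epsilon\Big)\le8\exp\Big(-\frac{T\epsilon^2}{64}\Big)+8\exp\Big(-\frac{T(1-\eta)\epsilon^2}{160\sigma_B^2+120\epsilon}\Big).$$

Section A.2 proves this by the comparison described in Section 2. The correction concerns only the tails. In mean square no additional term is needed, however slowly the environment mixes.

**Proposition 1.** *If $\eta<1$, then for all $T\ge1$,*

$$\mathbb E\Big[\Big(\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big)^2\Big]\le\frac{98}T\Big(\frac14+\frac{2\sigma_B^2}{1-\eta}\Big).$$

The proof is in Section A.3. It is not needed for Theorem 2.

#### 4.2.4 Approximate marginal coverage

Theorem 4.2 of [4] is the following statement with $1+\gamma$ in place of $\frac12+\gamma$ and with $1$ in place of $\alpha(1-\alpha)$. Identity (3) removes the sum over time and the limit in the original proof.

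**Theorem 3.** *Suppose that for every $a$ the function $M(\cdot|a)$ is $L$-Lipschitz and takes the value $\alpha$ at some $\alpha^*_a\in(0,1)$. Then*

$$\mathbb E[(M(\alpha_t|A_t)-\alpha)^2]\le\frac{L(\frac12+\gamma)}\gamma\,\mathbb E|\alpha^*_{A_{t+1}}-\alpha^*_{A_t}|+\frac{L\gamma\alpha(1-\alpha)}2.$$

**Proof:** Since $M(\cdot|a)$ is non-decreasing and $L$-Lipschitz, the left side is at most $L\,\mathbb E[(\alpha_t-\alpha^*_{A_t})(\mathrm{err}_t-\alpha)]$. The part containing $\alpha_t$ is given by (3). By (1) and stationarity, the other part is

$$\mathbb E[\alpha^*_{A_t}(\alpha-\mathrm{err}_t)]=\frac1\gamma\mathbb E[\alpha^*_{A_t}(\alpha_{t+1}-\alpha_t)]=\frac1\gamma\mathbb E\big[(\alpha^*_{A_t}-\alpha^*_{A_{t+1}})(\alpha_{t+1}-\tfrac12)\big].$$

Finally, $|\alpha_{t+1}-\frac12|\le\frac12+\gamma$. $\square$

## 5 Discussion

A small bias in every state controls the variance of the miscoverage frequency. It does not make long runs of errors as rare as they are for independent trials, because a single visit to a state can produce such a run.

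We have not optimized the constants in Theorem 2. We do not know whether (4) holds when only the coefficient $20B$ is changed, to a large absolute constant. Our counterexample also uses miscoverage curves with flat pieces and jumps, so it does not address models in which the slopes of $M(\cdot|a)$ have fixed positive upper and lower bounds.

## A Appendix

### A.1 Construction of the counterexample

Here we prove Theorem 1. Put $\gamma=\alpha/(2T)$, with $T$ so large that $\gamma<\frac12\min\{\alpha,1-\alpha\}$.

Let $\mathcal A=\{0,1\}$. At each step the environment keeps its state with probability $\eta$. Otherwise it is redrawn from the law that gives state $1$ probability $\gamma^2$. This law is stationary, and $P\psi=\eta\psi$ for every centered $\psi$, so the gap is $1-\eta$.

Take $S(X,Y)=Y$ and $\hat Q(u)=u$ on $[0,1]$. In state $0$, let $Y=1-\gamma$ with probability $\alpha$ and $Y=\gamma$ otherwise. In state $1$, let $Y=\alpha$. Then

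$$M(p|0)=\begin{cases}0,&p\le\gamma,\\ \alpha,&\gamma<p\le1-\gamma,\\ 1,&p>1-\gamma,\end{cases}\qquad M(p|1)=\mathbf 1\{p>1-\alpha\}.$$

Thus $\alpha_t$ enters $[0,1]$ and stays there. In the common state it is a centered random walk reflected at the endpoints. In the rare state it moves straight towards $1-\alpha$.

**The stationary law is unique.** In state $1$ the update is deterministic. It preserves the interval

$$\big(1-\alpha-\gamma(1-\alpha),\ 1-\alpha+\gamma\alpha\big]$$

and brings every starting point into it within a bounded number of steps. This interval is half-open of length $\gamma$. So after a long enough stay in state $1$, the value of $\alpha_t$ is determined by its phase $\theta_t:=\alpha_t/\gamma \bmod 1$, which always obeys $\theta_{t+1}=\theta_t+\alpha$.

Such stays occur arbitrarily far in the past. Hence $\theta_0$ and $(A_t,U_t)_{t\in\mathbb Z}$ almost surely determine exactly one trajectory. In any stationary version $\theta_0$ is independent of $(A_t,U_t)_{t\in\mathbb Z}$, since it is a function of $\alpha_{-n}$ for every $n$ and the environment forgets its past when redrawn. Stationary laws therefore correspond exactly to invariant laws of the rotation by $\alpha$.

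For irrational $\alpha$ there is exactly one. For rational $\alpha$, the finite orbit of the phase is conserved in every model, so uniqueness must be understood on a fixed orbit, as in [4, Section A.5]. On each orbit there is again exactly one.

**The stationary law is nearly uniform.** By (3),

$$\mathbb E\big[(\alpha_t-(1-\alpha))(M(\alpha_t|A_t)-\alpha)\big]=\gamma\alpha(1-\alpha)/2.$$

The integrand is non-negative, and it is at least $\alpha(1-\alpha)/2$ on the event $H:=\{\alpha_t\notin(\gamma,1-\gamma]\}$. So $\mathbb P(H)\le\gamma$.

Fix an integer $k\ge1$ and let $\Phi(p)=\cos(k\pi p)$. Outside $H\cup\{A_t=1\}$, the variable $\alpha-\mathrm{err}_t$ has mean $0$ and variance $\alpha(1-\alpha)$ given $(\alpha_t,A_t)$. Moreover, $\Phi'(\alpha_t)=O(\gamma)$ on $H$, and $\mathbb P(A_t=1)=\gamma^2$. Taylor's formula therefore gives

$$0=\mathbb E[\Phi(\alpha_{t+1})-\Phi(\alpha_t)]=\tfrac12\gamma^2\alpha(1-\alpha)\,\mathbb E[\Phi''(\alpha_t)]+O(\gamma^3).$$

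Thus $\mathbb E\cos(k\pi\alpha_t)\to0$ as $T\to\infty$. These cosines and the constants span a dense subspace of $C[0,1]$, so the law of $\alpha_t$ converges to the uniform law.

The same holds conditionally on either state. Indeed, let $\Phi$ now be any Lipschitz function and put $u_a=\mathbb E[\Phi(\alpha_t)\mid A_t=a]$. Splitting according to whether the environment was just redrawn gives

$$u_a=\eta\big(u_a+O(\gamma)\big)+(1-\eta)\,\mathbb E\Phi(\alpha_t),$$

so $u_a=\mathbb E\Phi(\alpha_t)+O(\gamma)$. The formulas for $M$ now show that $\beta(0)\to\alpha$ and that $\beta(1)=\mathbb P(\alpha_t>1-\alpha\mid A_t=1)\to\alpha$. Hence $B\to0$.

**A run of errors.** Suppose that $\alpha_1>1-\alpha/2$ and $A_1=\dots=A_T=1$. Since $\gamma T=\alpha/2$, we have $\alpha_t>1-\alpha$, and so $\mathrm{err}_t=1$, for $1\le t\le T$. This event has probability at least

$$\gamma^2\big(\alpha/2+o(1)\big)\eta^{T-1},$$

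which exceeds $\alpha^3\eta^T/(10T^2)$ for large $T$. $\square$

### A.2 Proof of the large deviation bound

Put $\tau=1/(1-\eta)$ and rescale by

$$x_t:=\frac{\alpha_t-\mathbb E\alpha_t}\gamma,\qquad m(x|a):=M(\mathbb E\alpha_t+\gamma x\,|\,a).$$

Then $x_t$ is bounded and centered, and $x_{t+1}=x_t+\alpha-\mathrm{err}_t$.

We use the spectral gap in the following form. If $R$ is a bounded function of $(\alpha_j,A_j,U_j)_{j\le t}$, then

$$\operatorname{sd}(\mathbb E[R\mid A_{t+1}])\le\eta\operatorname{sd}(\mathbb E[R\mid A_t]).\tag{5}$$

This follows from Cauchy–Schwarz, since $\operatorname{Cov}(R,\psi(A_{t+1}))=\operatorname{Cov}(\mathbb E[R\mid A_t],P\psi(A_t))$ for every centered $\psi$.

Define $h(a):=\mathbb E[x_t\mid A_t=a]$ and $K(a):=\operatorname{Cov}(x_t,\mathrm{err}_t\mid A_t=a)$. Taking $R=x_{t+1}$ in (5) gives $\|h\|\le\eta(\|h\|+\sigma_B)$. Together with (3), this yields

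$$\|h\|\le\eta\tau\sigma_B,\qquad \mathbb EK=\tfrac12\alpha(1-\alpha)-\mathbb E[h(\beta-\alpha)]\le\tfrac18+\tau\sigma_B^2.\tag{6}$$

By monotonicity, $(x_t-c)(m(x_t|a)-m(c|a))\ge0$ for every real $c$. Averaging given $A_t=a$ gives

$$(c-h(a))(\beta(a)-m(c|a))\le K(a).\tag{7}$$

The choice $c=h(a)$ shows that $K\ge0$.

The first lemma constructs the comparison method.

**Lemma A.1.** *Let $0<\delta<1-\alpha$, $s^2=2\sigma_B^2+6\delta$ and $\ell\delta\ge\frac18+\tau s^2$. There are $u\in\mathbb R$ and $F:\mathcal A\to[0,1]$ such that*

$$m(u|a)\le F(a)\le m(u+2\ell+1|a),\qquad \mathbb EF=\alpha+\delta,\qquad \operatorname{Var}F\le s^2.$$

**Proof:** For integers $k\ge0$, let $F_k(a)$ be the point of $[m(k-\ell|a),m(k+\ell|a)]$ nearest to $\beta(a)$. Then

$$(\ell-|h|)\,|F_0-\beta|\le K.$$

To see this, use (7) with $c=\ell$ where $F_0<\beta$, and with $c=-\ell$ where $F_0>\beta$. Put $D=\mathbb E|F_0-\beta|$. Since $|F_0-\beta|\le1$, Cauchy–Schwarz and (6) give

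$$\ell D\le\tfrac18+\tau\sigma_B^2+\tau\sigma_B\sqrt D\le\tfrac18+2\tau\sigma_B^2+\tau D.$$

The hypothesis on $\ell$ now gives $D\le\delta$, and so $|\mathbb EF_0-\alpha|\le\delta$.

The functions $F_k$ increase with $k$ and equal $1$ for large $k$. Hence a convex combination $F$ of some $F_k$ and $F_{k+1}$ has mean $\alpha+\delta$. It satisfies the first claim with $u=k-\ell$. Since $F\ge F_0$,

$$\mathbb E|F-\beta|\le\mathbb E[F-F_0]+D\le3\delta.$$

Therefore $\operatorname{Var}F\le2\|\beta-\alpha\|^2+2\|F-\beta\|^2\le s^2$. $\square$

The second lemma bounds a queue driven by the environment.

**Lemma A.2.** *Let $\zeta_t=\zeta(A_t,U_t)\in[-1,1]$ have mean $-\delta<0$, and put $f(a)=\mathbb E[\zeta_t\mid A_t=a]$. Suppose that $s^2\ge\max\{\operatorname{Var}f,3\delta\}$, and define*

$$\lambda:=\min\Big\{\frac\delta4,\frac\delta{5\tau s^2}\Big\},\qquad W_t:=\sup_{k\le t}\sum_{j=k}^{t-1}\zeta_j,$$

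*where the empty sum is $0$. Then $\mathbb Ee^{\lambda W_t}\le5/2$.*

**Proof:** The spectral gap makes $\{\zeta_t\}$ ergodic. So the sums tend to $-\infty$ as $k\to-\infty$, and $W_t$ is finite and stationary. We have

$$W_{t+1}=W_t+\zeta_t+J_t,\qquad J_t:=\max\{0,-W_t-\zeta_t\}\in[0,1].$$

The variable $\min\{W_{t+1},N\}-\min\{W_t,N\}$ is centered and bounded by $1$. Letting $N\to\infty$ shows that $\mathbb EJ_t=\delta$.

Next iterate the inequality $e^{\lambda W_{t+1}}\le e^{\lambda\zeta_t}e^{\lambda W_t}+\lambda J_t$ backwards in time. The remainder $\exp(\lambda W_k+\lambda\sum_{j=k}^t\zeta_j)$ tends to $0$ in probability as $k\to-\infty$. Hence

$$\mathbb Ee^{\lambda W_t}\le\lambda\sum_{n\ge0}\mathbb E\big[J_0e^{\lambda(\zeta_1+\dots+\zeta_n)}\big]\le\lambda\sum_{n\ge0}\mathbb ER_n,$$

where $R_n:=J_0\phi(A_1)\cdots\phi(A_n)$ and $\phi:=1+\lambda f+\lambda^2$. The last step integrates out $U_1,\dots,U_n$, using $e^z\le1+z+z^2$ for $|z|\le1$.

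Let $\mu_n$ and $d_n$ be the mean and standard deviation of $q_n:=\mathbb E[R_n\mid A_{n+1}]$. We have $\mathbb E[R_{n+1}\mid A_{n+1}]=\mu_n\phi+\phi\,(q_n-\mu_n)$, with $\operatorname{sd}(\phi)\le\lambda s$ and $0\le\phi\le1+2\lambda$. So Cauchy–Schwarz and (5) give

$$\mu_{n+1}\le(1-\lambda\delta+\lambda^2)\mu_n+\lambda s\,d_n,\qquad d_{n+1}\le\lambda s\,\mu_n+(\eta+2\lambda)d_n.$$

With $\kappa=\delta/(4s)$, it follows that

$$\mu_{n+1}+\kappa d_{n+1}\le\Big(1-\frac{3\lambda\delta}4+\lambda^2\Big)\mu_n+\Big(\eta+2\lambda+\frac{4\lambda s^2}\delta\Big)\kappa d_n.$$

Both brackets are at most $1-\lambda\delta/2$. For the first, use $\lambda\le\delta/4$. For the second, use $3\lambda+4\lambda s^2/\delta\le5\lambda s^2/\delta\le1-\eta$.

Finally, $\mu_0=\delta$ and $d_0\le\sqrt\delta\le s$. Thus $\mu_n\le\frac54\delta(1-\lambda\delta/2)^n$, and $\lambda\sum_n\mu_n\le5/2$. $\square$

**Proof of Theorem 2:** Replacing $(\alpha,\alpha_t,\mathrm{err}_t,M(p|a))$ by $(1-\alpha,1-\alpha_t,1-\mathrm{err}_t,1-M(1-p|a))$ preserves (1), the listed properties of $M$, and $\sigma_B$. It exchanges the two tails. So it suffices to bound the upper tail, and we may assume that $\epsilon\le1-\alpha$.

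Take $\delta=\epsilon/4$ and $s^2=2\sigma_B^2+6\delta$. Let $\lambda$ be as in Lemma A.2 and put $\ell=1/(4\lambda)$. Then $\ell\delta=\max\{1,\frac54\tau s^2\}\ge\frac18+\tau s^2$, so Lemma A.1 supplies $u$ and $F$. Set $v=u+2\ell+1$ and $e_t=\mathbf 1\{U_t\le F(A_t)\}$. By monotonicity,

$$x_t\ge v\ \Longrightarrow\ \mathrm{err}_t\ge e_t,\qquad\qquad x_t\le u\ \Longrightarrow\ \mathrm{err}_t\le e_t.$$

Lemma A.2 applies to the increments $\alpha-e_t$ and to the increments $e_t-\alpha-2\delta$. Call the resulting queues $W_t$ and $W'_t$.

Let $j\le1$ be the last time at which $x_j\le v+1$. Such a time exists, since otherwise $x_1-x_j\le\sum_{t=j}^0(\alpha-e_t)\to-\infty$ as $j\to-\infty$, whereas $x_t$ is bounded. Steps have size at most $1$, so $x_t\ge v$ for $j\le t\le0$. Hence

$$x_1\le v+1+W_1.$$

Similarly, let $k$ be the last time in $\{1,\dots,T+1\}$ at which $x_k\ge u-1$, with $k=1$ if there is none. Then $x_t\le u$ for $k\le t\le T$. Hence

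$$x_{T+1}\ge\min\{x_1,u-1\}-2\delta T-W'_{T+1}.$$

Combining the two bounds,

$$\sum_{t=1}^T(\mathrm{err}_t-\alpha)=x_1-x_{T+1}\le2\ell+3+\frac{T\epsilon}2+W_1+W'_{T+1}.$$

By convexity, $\mathbb Ee^{\lambda(W_1+W'_{T+1})/2}\le5/2$. Since $\lambda\ell=1/4$ and $\lambda\le1/16$, Markov's inequality gives

$$\mathbb P\Big(\sum_{t=1}^T(\mathrm{err}_t-\alpha)\ge T\epsilon\Big)\le\tfrac52e^{\lambda(\ell+3/2)}e^{-\lambda T\epsilon/4}\le4e^{-\lambda T\epsilon/4}.$$

The theorem follows because

$$\frac{\lambda\epsilon}4=\min\Big\{\frac{\epsilon^2}{64},\ \frac{(1-\eta)\epsilon^2}{160\sigma_B^2+120\epsilon}\Big\}.\qquad\square$$

### A.3 Proof of the mean square bound

Here we prove Proposition 1, in the notation of Section A.2. Put

$$V=\tfrac14+2\tau\sigma_B^2,\qquad b=\beta-\alpha,\qquad y_t=x_t-h(A_t),\qquad g_t=m(x_t|A_t)-\beta(A_t).$$

We have $\mathbb E[y_tg_t]=\mathbb EK$, and (7) with $c=x_t$ gives $-y_tg_t\le K(A_t)$. So by (6),

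$$\mathbb E|y_tg_t|\le3\,\mathbb EK\le3V/2.\tag{8}$$

Write $y_{t+1}=y_t-g_t-\xi_t-\xi'_t$, where

$$\xi_t=\mathrm{err}_t-m(x_t|A_t),\qquad \xi'_t=h(A_{t+1})-(h-b)(A_t).$$

The $\xi_t$ are martingale differences with variance at most $1/4$. Since $x_{t+1}$ and $A_{t+1}$ are independent given $A_t$, we have $h(A_{t+1})=\mathbb E[(h-b)(A_t)\mid A_{t+1}]$. By the Markov property, the $\xi'_t$ are therefore martingale differences in reversed time. By (6), their variance is $\|h-b\|^2-\|h\|^2\le2\tau\sigma_B^2$.

Let $I$ be the smallest interval containing the sums $\Sigma_t=\sum_{j=1}^{t-1}(\xi_j+\xi'_j)$ for $1\le t\le T+1$. Doob's inequality states that $\|\max_{t\le T}|N_t|\|\le2\|N_T\|$ for a martingale $N$. Applying it in each direction of time, we find that the length $w$ of $I$ satisfies

$$\|w\|\le4\sqrt{T/4}+4\sqrt{2T\tau\sigma_B^2}\le4\sqrt{2TV}.$$

Now put $z_t=y_t+\Sigma_t$ and $G=\sum_{t=1}^Tg_t$. Then $z_{t+1}=z_t-g_t$ and $\operatorname{dist}(z_t,I)\le|y_t|$. The interval between $z_1$ and $z_{T+1}$ has length $|G|$, of which at least $|G|-w$ lies outside $I$. Consequently,

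$$\frac14(|G|-w)_+^2\le\Big|\int_{z_{T+1}}^{z_1}\operatorname{dist}(z,I)\,dz\Big|\le\sum_{t=1}^T\Big(|y_tg_t|+\frac{g_t^2}2\Big).$$

By (8) and $\mathbb Eg_t^2\le1/4$, the right side has mean at most $2TV$. Hence $\|G\|\le6\sqrt{2TV}$.

Finally, $|\mathbb E[b(A_i)b(A_j)]|\le\eta^{|i-j|}\sigma_B^2$, so $\|\sum_{t=1}^Tb(A_t)\|^2\le2T\tau\sigma_B^2$. Since $\mathrm{err}_t-\alpha=\xi_t+b(A_t)+g_t$, we conclude that

$$\Big\|\sum_{t=1}^T(\mathrm{err}_t-\alpha)\Big\|\le\sqrt{T/4}+\sqrt{2T\tau\sigma_B^2}+6\sqrt{2TV}\le7\sqrt{2TV}.$$

Squaring and dividing by $T^2$ proves the proposition. $\square$
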